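# Greedy Compositional Boosting Is an Optimally Competitive Black-Box Booster for the Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized boosting combines weak learners by function composition and trains the resulting deep model one layer at a time. Its known guarantees assume a weak learning condition, and do not say how much a less myopic algorithm could gain. In this work, we answer this question for black-box boosters, which see the input only through a weak learner over a finite class of finite-valued hypotheses. Fix any joint distribution of the label and some weak hypotheses. Let $R^*_T$ be the smallest log loss that a booster tailored to this distribution can guarantee with $T$ calls, in the worst case over sufficiently large base classes containing these hypotheses. We show that with $K$ labels, $t$ rounds of greedy compositional boosting achieve, up to an arbitrarily small error, log loss at most

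$$R^*_T+(1-1/T)^t\,(\log K-R^*_T).$$

No weak learning or submodularity assumption is needed, and no booster that is not told the distribution can improve the factor $(1-1/T)^t$ in general. For fixed $K$, the algorithm runs in time polynomial in its parameters and the size of the base class. For growing $K$, layers of polynomial size, optimized exactly, compete with every booster of polynomial size. In the same worst-case sense, greedy training also matches all statistical query algorithms whose budget is subquadratic in the size of the base class.

## 1 Introduction

Boosting builds an accurate predictor from repeated calls to a weak learner. Traditional boosters add up the hypotheses they receive. Suggala, Liu and Ravikumar [23] proposed to compose them instead, which places greedy layer-by-layer training of deep networks [3, 13, 21] within boosting theory. They bound the risk under a weak learning condition, suggest that this condition cannot be weakened for binary classification, and point to closing the gap between greedy and end-to-end training as a goal.

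Behind these points is a basic question: *how much is lost by being greedy?* A booster could train its layers on auxiliary objectives, plan many rounds ahead, revisit earlier choices, or retrain its whole aggregation rule. It could be designed for one particular target. Features can be useless alone and decisive together, so one might expect such freedom to help a great deal on some targets.

In this work, we show that for black-box boosting with the log loss, this freedom is worth at most a logarithmic factor in the number of rounds, for every target. We compare algorithms by guarantees of the kind that boosting theorems usually give: if the base class contains certain useful hypotheses, then the risk is small, whatever else the class contains. The best such guarantee with $T$ calls is reached, up to $O(\epsilon)$, by $T\log(\log K/\epsilon)$ greedy rounds (Theorem 4.1). The reason is that a weak learning condition is *necessary*. If any booster succeeds, then every representation with a larger risk can be improved by a single weak hypothesis. We also show that the competitive factor is exactly optimal (Theorem 4.2), and that additive models cannot achieve it (Proposition 4.1).

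As a second contribution, we handle many classes. The layers in Theorem 4.1 are tables of size exponential in $K$. We show that if the competing booster has polynomial size, then layers of polynomial size give the same guarantee (Theorem 4.3).

As a third contribution, we go beyond the black-box model. Statistical query algorithms may examine all $d$ weak hypotheses jointly, as end-to-end gradient descent does. Even so, they cannot improve on the limiting greedy guarantee with a budget of $o(d^2)$ (Theorem 5.1).

**Related Work.** The closest optimality result is due to Freund [10]. He showed that $\Theta(\gamma^{-2}\log(1/\epsilon))$ calls are optimal for a weak learner with edge $\gamma$, whatever the aggregation rule. His lower bound uses independent noisy copies of the label, and our decoys extend this idea. Mukherjee and Schapire [19] and Diakonikolas et al. [7] obtain optimality results for multiclass conditions and for Massart noise. These works each treat specific assumptions, whereas we treat every target and every budget with one algorithm. Freund's bound can be avoided by restricting the base class [2] or by calling the weak learner on a transformed domain [22]. Both lie outside our benchmark.

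The algorithm we analyze is not new. It is an instance of the framework of [23], and is close to boosting with branching programs [18] and to multicalibration [11, 12]. Globus-Harris et al. [11] characterize when multicalibration implies Bayes optimality, but do not bound what other boosters can do. Daniely [5] analyzes layer-wise training under a hierarchy assumption on the labels.

The factor $(1-1/T)^t$ is familiar from submodular maximization [9, 20]. Earlier guarantees of this form for feature selection assume conditional independence [17] or approximate submodularity [6]. Here conditional independence is supplied by the adversary. The statistical query complexity of sparse targets has been characterized for product distributions [1, 15]. We allow arbitrary distributions, but only subquadratic budgets. Our proof for many classes uses the simulation technique of [14, 24], with tests that see the simulator's output as in [8].

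## 2 Preliminaries

In this section, we set up the notation and define the class of boosters we compete with.

**Notation.** Logarithms are natural, $H$ denotes entropy and $I$ denotes mutual information. Labels lie in $[K]$, with $K\ge2$, and $\Delta_K$ is the probability simplex. The base class consists of $d$ weak hypotheses with values in a finite set $\Sigma$. We identify an input with the vector $X\in\Sigma^d$ of their values, and call its coordinates *features*. For a distribution $P$ on $\Sigma^d\times[K]$, the risk of a predictor $f:\Sigma^d\to\Delta_K$ is $R(f)=\mathbb E[-\log f_Y(X)]$.

**Teachers and Extensions.** A *teacher* is any distribution $\mu$ of a pair $(Z,Y)\in\Sigma^k\times[K]$. For example, $Z$ may be the first hidden layer of a deep threshold network and $Y$ its output. We say that $P$ *extends* $\mu$ if $(X_{j_1},\dots,X_{j_k},Y)\sim\mu$ for some distinct, unknown indices $j_1,\dots,j_k$. The other features are arbitrary, and may depend on both $Z$ and $Y$. A *representation* is any finite-valued random variable $\phi$ defined jointly with $(Z,Y)\sim\mu$.

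**Black-Box Boosters.** A *$T$-call booster* chooses a sample size $n$ and sees the labels of $n$ i.i.d. examples. Each feature $j$ gives a *column* $c_j\in\Sigma^n$, initially hidden. In each call, the booster submits a score $S:[d]\times\Sigma^n\to\mathbb R$. The weak learner returns a pair $(j,c_j)$ maximizing $S(j,c_j)$, with ties broken by the smallest index. After $T$ calls, the booster outputs any predictor that depends only on the returned features.

The booster may be randomized and computationally unbounded, and it is specified on all possible transcripts. The model covers reweighting, relabeling, auxiliary losses, backfitting and arbitrary aggregation rules. Our benchmark is

$$R^*_T(\mu,d)=\inf_{T\text{-call boosters}}\ \ \sup_{P\text{ extends }\mu,\ d\text{ features}}\ \mathbb E\,R(\text{output}).$$

The booster in the infimum knows $\mu$, and its sample size is unrestricted.

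Throughout, $\epsilon\in(0,1/2]$ and

$$\Lambda=\log\frac K\epsilon,\qquad d_0=k\left(\left\lceil \frac{kT\Lambda}{\epsilon}\right\rceil+1\right),\qquad a_t=\left(1-\frac1T\right)^t .$$

## 3 Greedy Compositional Boosting

For a multiple $m\ge 2K$ of $K$, let $Q_m$ be the set of $p\in\Delta_K$ whose entries are positive multiples of $1/m$. A *block* is a map $g:Q_m\times\Sigma\to Q_m$. It revises the previous prediction after reading one feature.

**Algorithm 1** Greedy Compositional Boosting

1. **Input:** block class $\mathcal G$, rounds $t$, batch size $\tilde n$.
2. Let $p_0$ be the uniform prediction.
3. For $u=1,\dots,t$:
   - Draw $\tilde n$ fresh examples.
   - Choose $(g,j)\in\mathcal G\times[d]$ minimizing the empirical risk of $x\mapsto g(p_{u-1}(x),x_j)$.
   - Set $p_u(x)=g(p_{u-1}(x),x_j)$.
4. **Return:** $p_t$.

This is a $t$-call booster. In the language of [23], it is the exact greedy update with sample splitting, applied to the logits $\log p_u$, where each layer is connected to the previous layer and to the input.

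We use two block classes. *Table blocks* are all maps $Q_m\times\Sigma\to Q_m$. For these, $\log|\mathcal G|\le|\Sigma|\,m^{K-1}K\log m$, and the minimization splits over the entries of the table. *Circuit blocks of size $s$* are the maps computed by Boolean circuits with $s$ gates, counting inputs. For these, $\log|\mathcal G|=O(s\log s)$. In both cases we take

$$\tilde n\ \ge\ 2\left(\frac{T\log m}{\epsilon}\right)^2\log\frac{2dt|\mathcal G|}{\delta}.\tag{1}$$

## 4 Competitive Risk Bounds

In this section, we compare Algorithm 1 with all black-box boosters. The comparison goes through the following condition.

**Definition 4.1.** *A teacher $\mu$ satisfies the $(T,r)$-weak learning condition if every representation $\phi$ satisfies*

$$\max_{i\in[k]}I(Z_i;Y\mid\phi)\ \ge\ \frac{H(Y\mid\phi)-r}{T}.$$

*The smallest such $r$ is*

$$\Psi_T(\mu)=\sup_\phi\Big[H(Y\mid\phi)-T\max_i I(Z_i;Y\mid\phi)\Big].$$

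Taking $\phi=Y$ shows that $\Psi_T\ge0$. The sequence $\Psi_T$ is nonincreasing, and we call its limit $\Psi_\infty$. Our main result says that the condition is sufficient for the greedy algorithm and necessary for every booster.

**Theorem 4.1 (Greedy Is Competitive).** *Let $\mu$ be any teacher and let $T\ge1$.*

*(a) Run Algorithm 1 on any extension of $\mu$, with table blocks, $m\ge2KT/\epsilon$ and batch size (1). With probability at least $1-\delta$,*

$$R(p_t)\le a_t\log K+(1-a_t)\Psi_T(\mu)+2\epsilon .$$

*(b) For every $d'\ge d_0$, we have $R^*_T(\mu,d')\ge\Psi_T(\mu)-\epsilon$.*

*Consequently, on the event in (a), for every $d'\ge d_0$,*

$$R(p_t)\le a_t\log K+(1-a_t)R^*_T(\mu,d')+3\epsilon .$$

*Proof Sketch.* Suppose no $Z_i$ adds much information to $\phi$. Surround each $Z_i$ with decoys, drawn independently from its law given $(\phi,Y)$. A real feature is exchangeable with its decoys until another real feature has been seen, so a booster is unlikely to find the first one. Information from decoys is subadditive given $\phi$. Hence any state in which greedy progress is slow yields an extension on which no booster does much better than that state. See Appendix B. □

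**Remarks:** We now briefly discuss this result.

- After $\lceil T\log(\log K/\epsilon)\rceil$ rounds, the risk is at most $R^*_T(\mu,d')+4\epsilon$.
- The algorithm does not know $\mu$. One run satisfies the bound for all teachers that $P$ extends, and for all smaller budgets.
- For fixed $K$, the sample size is polynomial in $t,T,|\Sigma|,1/\epsilon$ and $\log(d/\delta)$. The running time is $d$ times such a polynomial.
- The theorem compares guarantees over all extensions. On one particular distribution, another booster may do better.

At a larger cost in rounds, the same iterates compete under all bounded losses, including classification error. For a loss $\ell:\mathcal A\times[K]\to[0,1]$ with $\mathcal A$ finite, define $R^*_{T,\ell}$ in the same way as $R^*_T$.

**Corollary 4.1 (Bounded Losses).** *In the setting of Theorem 4.1(a), let $t\ge T\log K/\epsilon$ and $d'\ge d_0$. With probability at least $1-\delta$, the following holds for every such $\ell$. Choose $u$ uniformly from $\{0,\dots,t-1\}$ and play the best response to $p_u(X)$. The expected loss is at most $R^*_{T,\ell}(\mu,d')+5\sqrt\epsilon$.*

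Next, we show that the factor $a_t$ is the exact price of not knowing the teacher.

**Theorem 4.2 (Optimality).** *For all $T\ge2$, $t\ge1$ and $\epsilon$, there are arbitrarily large $K$ and alphabets $\Sigma$ for which the following holds for all large $d$. For every $t$-call booster, there is a teacher $\mu$ with $R^*_T(\mu,d)=0$, and an extension of it with $d$ features, on which the booster has expected risk at least $(a_t-\epsilon)\log K$.*

Composition is needed for these results. Call a predictor *additive* if its logits have the form $\sum_jW_j(x_j)$, for arbitrary maps $W_j:\Sigma\to\mathbb R^K$.

**Proposition 4.1.** *Let $Z_1\in\{0,1,2\}$ and $Z_2\in\{0,1\}$ be independent and uniform, and let $Y=Z_1+Z_2\bmod 3$. Then $\Psi_\infty=0$. On the extension whose other features are constant, every additive predictor has risk at least $\log2$.*

We now remove the exponential dependence on $K$. A booster has *size $C$* if $n\le C$ and, for every value of its random bits, the following two conditions hold.

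- Each score is an integer computed from the transcript and $(j,c_j)$ by a circuit with at most $C$ gates.
- Each possible output predictor is computed by a circuit with at most $C$ gates, which returns $K$ integers proportional to the predicted probabilities.

**Theorem 4.3 (Many Classes).** *Suppose that, for some $d'\ge d_0$, a $T$-call booster of size $C$ has expected risk at most $r$ on every extension of $\mu$ with $d'$ features. There are $m$ and $s$, bounded by a universal polynomial in $C,d',K,|\Sigma|,1/\epsilon$, with the following property. On every extension of $\mu$, with any number $d$ of features, Algorithm 1 with circuit blocks of size $s$ and batch size (1) satisfies*

$$R(p_t)\le a_t\log K+(1-a_t)\,r+6\epsilon$$

*with probability at least $1-\delta$.*

*Proof Sketch.* The law of $(Y,Z_i)$ given the current prediction may be too complex to compute. We replace it by a small model that small circuits cannot distinguish from it, and draw the decoys from the model. The competing booster still fails to find a real feature, so its success shows that some feature is informative in the model. The Bayes update for that feature is a small circuit, and therefore also works on real data. See Appendix E. □

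The sample size and the size of the trained network are now polynomial in $K$. The theorem assumes exact minimization over blocks, and we do not claim that this step takes polynomial time.

## 5 Comparison with End-to-End Training

In this section, we drop the black-box restriction. A *statistical query algorithm* [16] adaptively submits $q$ functions $w:\Sigma^d\times[K]\to[-1,1]$, and receives each expectation up to an adversarial error $\tau$. This includes gradient descent on any architecture, when the per-example gradient coordinates lie in $[-1,1]$ and their means are known to accuracy $\tau$. In that case, $q$ is the number of parameters times the number of steps.

**Theorem 5.1 (Statistical Queries).** *Fix a teacher $\mu$. Consider randomized statistical query algorithms, one for each $d$, with $q/\tau^2=o(d^2)$. Let $r_d$ be their worst-case expected risk over extensions of $\mu$ with $d$ features and over valid answers. Then $\liminf_d r_d\ge\Psi_\infty(\mu)$. If the output predictors depend on at most $T$ features, with $T$ fixed, then $\liminf_d r_d\ge\Psi_T(\mu)$.*

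Algorithm 1 with table blocks can be run with $td|\mathcal G|$ queries of accuracy $\epsilon/(2T\log m)$. It therefore comes within any fixed distance of these bounds with $q/\tau^2=O(d)$. In the second case it uses logarithmically more than $T$ features.

The exponent $2$ cannot be raised. The parity of two uniform bits has $\Psi_\infty=\log2$, and it is learned by testing all pairs.

## 6 Conclusion

We showed that greedy compositional boosting has the best possible competitive guarantee among black-box boosters for the log loss. In this model, auxiliary objectives, planning and knowledge of the target save at most a logarithmic factor in rounds.

Three restrictions remain. The benchmark is a worst case over the rest of the base class, so structure in that class can still be exploited. When labels are noisy, the hard extensions may contain features that depend on the noise. Finally, the comparison with end-to-end training stops at quadratic budgets, and identifying the optimal algorithm for larger budgets is open.

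## A Some Useful Results

**Lemma A.1 (Rounding).** *Let $p$ be a distribution on $b$ points and let $m\ge2b$. Then $p$ can be rounded to a distribution whose entries are positive multiples of $1/m$, with no $-\log p_y$ increasing by more than $2b/m$.*

*Proof.* The numbers $(\lfloor(m-b)p_y\rfloor+1)/m$ are at least $(1-b/m)p_y$, and their sum is at most $1$. Add the remaining mass to the first entry, and use $-\log(1-b/m)\le2b/m$. □

**Lemma A.2 (Greedy Recursion).** *Under (1), with probability at least $1-\delta$, every round satisfies*

$$R(p_u)\le\min_{g,j}R\big(g(p_{u-1},X_j)\big)+\epsilon/T.\tag{2}$$

*Suppose also that every $p:\Sigma^d\to Q_m$ admits a pair $(g,j)$ with*

$$R\big(g(p,X_j)\big)\le(1-1/T)R(p)+r/T.\tag{3}$$

*Then (2) implies $R(p_t)\le a_t\log K+(1-a_t)(r+\epsilon)$.*

*Proof.* Condition on the earlier batches. There are $d|\mathcal G|$ candidates, with losses in $[0,\log m]$. By Hoeffding's inequality, all their empirical risks are within $\epsilon/(2T)$ of their risks, except with probability $\delta/t$. This gives (2). Together with (3), it gives $R(p_u)\le(1-1/T)R(p_{u-1})+(r+\epsilon)/T$. Unroll this from $R(p_0)=\log K$. □

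**Lemma A.3 (Subadditivity; see [17]).** *Let $D=(D_1,\dots,D_b)$ have independent coordinates given $(\phi,Y)$. Then*

$$H(Y\mid\phi)-H(Y\mid D)\ \le\ I(D;Y\mid\phi)\ \le\ \sum_v I(D_v;Y\mid\phi).$$

*Proof.* The first inequality follows from $H(Y\mid D)\ge H(Y\mid D,\phi)$. For the second, use $H(D\mid\phi)\le\sum_vH(D_v\mid\phi)$ and $H(D\mid\phi,Y)=\sum_vH(D_v\mid\phi,Y)$. □

**Lemma A.4 (Truncation).** *Let $\ell_\Lambda(p,y)=\min\{-\log p_y,\Lambda\}$. Every predictor $f$ satisfies $\mathbb E\,\ell_\Lambda(f(D),Y)\ge H(Y\mid D)-\epsilon$.*

*Proof.* We have $\sum_ye^{-\ell_\Lambda(p,y)}\le1+Ke^{-\Lambda}=1+\epsilon$. Normalizing these numbers gives a predictor whose log loss is at most $\ell_\Lambda+\epsilon$. Its risk is at least $H(Y\mid D)$. □

The next lemma is the basis of all our black-box lower bounds. Consider random labels and $k$ groups of random columns. Group $i$ consists of one *real* column and $M$ *decoys*. Any remaining columns are constant. Indices are assigned to columns by an independent, uniformly random bijection.

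For $J\subseteq[k]$, let *run $J$* be the run of a $T$-call booster in which the real columns outside $J$ are withheld from the weak learner. All runs use the same random bits, and the actual run is run $[k]$. Let $E_i$ be the event that run $\{i\}$ ever returns real column $i$.

**Lemma A.5 (Hiding).**

*(a) If no $E_i$ occurs, the actual run coincides with run $\emptyset$.*

*(b) Suppose the joint law of the labels, all the decoys and real column $i$ is invariant under permutations of group $i$. Then $\Pr(E_i)\le T/(M+1)$.*

*Proof.* (a) We show by induction that run $\emptyset$, all runs $\{i\}$ and the actual run agree. If they agree so far, they submit the same score. With the tie-breaking rule, this score totally orders the columns. Let $c$ be the winner in run $\emptyset$. Run $\{i\}$ returns either $c$ or real column $i$. Since $E_i$ does not occur, it returns $c$, so $c$ beats real column $i$. This holds for all $i$, and hence $c$ also wins in the actual run.

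(b) Run $\{i\}$ depends only on the random bits, the labels and the set of available pairs of an index and a column. Permuting the members of group $i$ together with their indices preserves the joint law and leaves this set unchanged. All $M+1$ members are therefore equally likely to be returned. At most $T$ of them are returned. □

**Lemma A.6 (Limit).** *Some representation $\phi$ satisfies $H(Y\mid\phi)\ge\Psi_\infty$ and $I(Z_i;Y\mid\phi)=0$ for all $i$.*

*Proof.* Let $\mathcal C$ be the convex hull of the points $\big(\nu,H_\nu(Y),\sum_iI_\nu(Z_i;Y)\big)$, where $\nu$ ranges over all distributions on $\Sigma^k\times[K]$. These points form a compact set in finite dimension, so $\mathcal C$ is compact. The points of $\mathcal C$ with first coordinate $\mu$ are exactly the triples $\big(\mu,H(Y\mid\phi),\sum_iI(Z_i;Y\mid\phi)\big)$, where $\phi$ indexes the terms of a finite convex combination.

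Choose $\phi_T$ attaining $\Psi_T$ up to $1/T$. Then $H(Y\mid\phi_T)\ge\Psi_\infty-1/T$ and $\max_iI(Z_i;Y\mid\phi_T)\le(\log K+1)/T$. Any limit point of the corresponding triples gives the required $\phi$. □

## B Proof of Theorem 4.1

**Part (a).** Fix $p:\Sigma^d\to Q_m$ and set $\phi=p(X)$. Let $i$ maximize $I(Z_i;Y\mid\phi)$. Let $g(\phi,z)$ be the rounded conditional law of $Y$ given $\phi$ and $Z_i=z$, defined arbitrarily on pairs of probability zero. By Lemma A.1 and Definition 4.1,

$$R\big(g(p,Z_i)\big)\le H(Y\mid\phi)-I(Z_i;Y\mid\phi)+\frac{2K}m\le\Big(1-\frac1T\Big)H(Y\mid\phi)+\frac{\Psi_T+\epsilon}T .$$

Since $H(Y\mid\phi)\le R(p)$, condition (3) holds with $r=\Psi_T+\epsilon$. Now apply Lemma A.2.

**Part (b).** Fix a representation $\phi$ and a booster, and let $M=\lceil kT\Lambda/\epsilon\rceil$. Generate an example as follows.

1. Draw $(\phi,Z,Y)$.
2. For each $i$, draw $M$ decoys from the law of $Z_i$ given $(\phi,Y)$. Given $(\phi,Y)$, all decoys are independent of each other and of $Z$.
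3. Use $Z$, the decoys and $d'-k(M+1)$ constants as the features.

Every assignment of indices gives an extension of $\mu$. Choose one uniformly at random.

Given $(\phi,Y)$, the variable $Z_i$ and all the decoys are independent, and the members of group $i$ have the same law. The examples are i.i.d., so Lemma A.5(b) applies. By Lemma A.5(a), except with probability $kT/(M+1)\le\epsilon/\Lambda$, the output depends only on a tuple $D$ of at most $T$ distinct decoys.

A decoy in group $i$ has the same joint law with $(\phi,Y)$ as $Z_i$. On a fresh example, Lemma A.3 therefore shows that such an output has risk at least

$$H(Y\mid D)\ \ge\ h:=H(Y\mid\phi)-T\max_iI(Z_i;Y\mid\phi).$$

Risks are nonnegative and $h\le\Lambda$, so the expected risk is at least $h-\epsilon$. Some fixed assignment of indices gives at least this expected risk. Take the infimum over boosters and the supremum over $\phi$. □

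## C Proof of Corollary 4.1

Assume that (2) holds. Put $\phi_u=p_u(X)$ and

$$\tau_u=\big[R(p_u)-H(Y\mid\phi_u)\big]+\max_iI(Z_i;Y\mid\phi_u).$$

Both terms are nonnegative. The block from Appendix B and (2) give $R(p_{u+1})\le R(p_u)-\tau_u+2\epsilon/T$. The average of $\tau_0,\dots,\tau_{t-1}$ is thus at most $\log K/t+2\epsilon/T\le3\epsilon/T$.

Let $L_u$ be the least expected $\ell$-loss of a rule based on $\phi_u$. The first term of $\tau_u$ is the expected Kullback–Leibler divergence of the law of $Y$ given $\phi_u$ from $p_u$. Best responding to a wrong distribution costs at most twice the total variation distance. By Pinsker's inequality, the best response to $p_u$ therefore has loss at most $L_u+\sqrt{2\tau_u}$.

Now build the extension of Appendix B from $\phi_u$. If $D$ and $Y$ were independent given $\phi_u$, every rule based on $D$ would have loss at least $L_u$. By Lemma A.3 and Pinsker's inequality, their joint law with $\phi_u$ is within total variation distance $\sqrt{T\tau_u/2}$ of that conditionally independent law. Hence

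$$R^*_{T,\ell}(\mu,d')\ge L_u-\sqrt{T\tau_u/2}-\epsilon/\Lambda .$$

Average over $u$, and use Jensen's inequality and $\Lambda>1$. The excess loss is at most $\sqrt{6\epsilon}+\sqrt{3\epsilon/2}+\epsilon\le5\sqrt\epsilon$. □

## D Proof of Theorem 4.2

The construction is a planted form of the standard hard instance for maximum coverage. Let $Y$ be uniform on $\{0,1\}^N$, so that $K=2^N$, and let $\Sigma=\{0,1,*\}^N$. For $S\subseteq[N]$, let $Y|_S$ be $Y$ with the entries outside $S$ replaced by $*$.

Assign each element of $[N]$ independently and uniformly to one of $S_1,\dots,S_T$. The teacher has $k=T$ and $Z_i=Y|_{S_i}$.

**A booster that knows the teacher.** In call $i$, maximize the agreement with $Y|_{S_i}$ on the sample. On any extension, the returned column agrees everywhere, since the real one does. Fix $\beta\in(0,1)$. Except with probability $Tde^{-\beta n}$, each returned feature has population disagreement at most $\beta$.

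Decode the label from these features, and mix the resulting point mass with the uniform distribution, giving the latter weight $\beta$. The expected risk is at most

$$-\log(1-\beta)+\big(T\beta+Tde^{-\beta n}\big)\log(K/\beta).$$

Letting $n\to\infty$ and then $\beta\to0$ gives $R_T^*(\mu,d)=0$ for every partition.

**A booster that does not.** Let $M=\lceil2Tt/\epsilon\rceil$ and $d\ge T(M+1)$. Give each group $M$ decoys $Y|_S$. Each decoy has its own independent set $S$, which contains every element independently with probability $1/T$. These sets are drawn once and shared by all examples.

Each $S_i$ has this same law and is independent of the decoy sets. By Lemma A.5, a fixed $t$-call booster therefore receives no real column, except with probability $Tt/(M+1)\le\epsilon/2$.

There are at most $(TM+1)^t$ collections of at most $t$ decoy sets. Each leaves every element uncovered independently, with probability at least $a_t$. Take $N$ large. By Hoeffding's inequality, with probability at least $1-\epsilon/4$, all these collections leave at least $(a_t-\epsilon/4)N$ elements uncovered.

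On both events, the risk is at least $(a_t-\epsilon/4)\log K$, because the uncovered bits are uniform given the returned features. The expected risk is thus at least $(a_t-\epsilon)\log K$. By averaging, we can fix the partition, the decoy sets and the indices. □

## E Proof of Theorem 4.3

Write $A=|\Sigma|$. Choose $\kappa\le1$ with $1/\kappa$ an integer, set $m=64KA/\kappa^2$, and require

$$2Ck\kappa\le\epsilon/\Lambda,\qquad4\kappa\Lambda\le\epsilon,\qquad13\kappa\log m\le\epsilon/T.\tag{4}$$

In this appendix, "polynomial" means polynomial in $C,d',K,A,1/\epsilon$. Since $k,T\le d'$, a polynomial value of $1/\kappa$ satisfies (4).

Fix an extension of $\mu$ and a map $p:\Sigma^d\to Q_m$, and let $\phi=p(X)$. We will establish (3), with $r+5\epsilon$ in place of $r$, using a block whose size is bounded independently of $p$.

### E.1 Intermediate Results

A *model* assigns to each value of $\phi$ a list $\theta=(\pi,s_1,\dots,s_k)$. Here $\pi$ is a distribution on $[K]$, and each $s_i(\cdot\mid y)$ is a distribution on $\Sigma$. All entries are positive multiples of $1/m$. Given $\theta$, the *simulated* variables are $\tilde Y\sim\pi$ and $\tilde Z_i\sim s_i(\cdot\mid\tilde Y)$.

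A *test* is a circuit with at most $C'$ gates that maps $(\theta,y,z)$ to a binary fraction in $[-1,1]$.

**Lemma E.1 (Simulation).** *There is a model, computed from $\phi$ by a circuit of size polynomial in $C',k,K,A,1/\kappa$, such that $\mathbb E[-\log\pi_Y]\le R(p)$ and*

$$\big|\mathbb E\,w(\theta,Y,Z_i)-\mathbb E\,w(\theta,\tilde Y,\tilde Z_i)\big|\le2\kappa\tag{5}$$

*for every $i$ and every test $w$.*

*Proof.* Start with $\pi=\phi$ and uniform $s_i$. Consider the nonnegative potential

$$\mathbb E[-\log\pi_Y]+\sum_i\mathbb E[-\log s_i(Z_i\mid Y)],$$

which is initially at most $\log m+k\log A$.

Suppose that $w$ and $i$ violate (5). Define

$$w_1(\theta,y)=\sum_zs_i(z\mid y)\,w(\theta,y,z),\qquad w_0(\theta)=\sum_y\pi_y\,w_1(\theta,y).$$

The difference in (5) equals

$$\mathbb E[w(\theta,Y,Z_i)-w_1(\theta,Y)]+\mathbb E[w_1(\theta,Y)-w_0(\theta)].$$

After changing the sign of $w$ if necessary, one of these terms exceeds $\kappa$. If it is the first, multiply each $s_i(z\mid y)$ by $1+\frac\kappa8(w-w_1)$. If it is the second, multiply each $\pi_y$ by $1+\frac\kappa8(w_1-w_0)$.

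Both updates preserve positivity and normalization. Each multiplier has the form $1+x$ with $|x|\le\kappa/4$, and $\log(1+x)\ge x-x^2$ in this range. The corresponding term of the potential thus falls by at least $\kappa^2/8-\kappa^2/16$. Rounding by Lemma A.1 costs at most $\kappa^2/32$, and the other terms do not change.

Hence no term ever increases, and the process stops after at most $32\kappa^{-2}(\log m+k\log A)$ updates. An update reads only the current list $\theta$. It evaluates $w$ at $KA$ points and performs rational arithmetic and rounding. The sizes of the update circuits therefore add up, which gives the size bound. □

We use two consequences of (5).

- It holds for randomized tests, by averaging over their random choices.
- Suppose $F$ takes values in $[0,b]$, and a test computes $F/b$ to within $\kappa$. Then the real and simulated expectations of $F$ differ by at most $4\kappa b$.

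The functions below sample from the tables in $\theta$, run the booster on at most $d'$ columns, or compute logarithms of rational numbers. All of these operations have circuits of polynomial size. We fix a polynomial $C'$ large enough for them, and take the model from Lemma E.1. The tests receive $\theta$ as an input, so $C'$ does not depend on the size of the model's circuit.

### E.2 Main Argument

**Step 1: the booster finds no real feature.** Let $M=\lceil kT\Lambda/\epsilon\rceil$. Build an extension with $d'$ features as in Appendix B, but draw the decoys of group $i$ independently from the table $s_i(\cdot\mid Y)$ of $\theta(\phi)$.

The event $E_i$ depends on each example only through $Y$, $Z_i$ and the decoys. Replace the examples one at a time by simulated ones, which use $\tilde Y$, $\tilde Z_i$ and decoys drawn from the tables at $\tilde Y$.

For one replacement, fix the other examples, the indices and the booster's random bits. The indicator of $E_i$ is then a randomized test of $(\theta,y,z)$: it samples this example's decoys and evaluates at most $Td'$ scores. Each replacement thus changes $\Pr(E_i)$ by at most $2\kappa$.

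Once all examples are simulated, Lemma A.5(b) applies. By (4),

$$\Pr\Big(\bigcup_iE_i\Big)\le k\Big(\frac T{M+1}+2C\kappa\Big)\le\frac{2\epsilon}\Lambda .$$

The actual run has expected risk at most $r$. By Lemma A.5(a), the output of run $\emptyset$ has expected $\ell_\Lambda$-risk at most $r+2\epsilon$. Hence there is a fixed predictor $f$ of size at most $C$, reading a fixed tuple $D$ of at most $T$ decoys, such that

$$\mathbb E\,\ell_\Lambda(f(D),Y)\le r+2\epsilon .$$

**Step 2: some feature is informative in the model.** A randomized test can sample $D$ and approximate $\ell_\Lambda(f(D),y)/\Lambda$. Let $\tilde D$ be the decoys drawn at $\tilde Y$. By (4),

$$\mathbb E\,\ell_\Lambda(f(\tilde D),\tilde Y)\le r+2\epsilon+4\kappa\Lambda\le r+3\epsilon .$$

The coordinates of $\tilde D$ are independent given $(\theta,\tilde Y)$. Lemmas A.3 and A.4 now give an index $i$ with

$$I(\tilde Z_i;\tilde Y\mid\theta)\ge\frac{H(\tilde Y\mid\theta)-r-4\epsilon}T.\tag{6}$$

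**Step 3: the Bayes update works on real data.** Define $v(\theta,z)\in\Delta_K$ by $v_y\propto\pi_y\,s_i(z\mid y)$. This is the law of $\tilde Y$ given $\theta$ and $\tilde Z_i=z$. By (6), its simulated risk is

$$H(\tilde Y\mid\theta,\tilde Z_i)\le\Big(1-\frac1T\Big)H(\tilde Y\mid\theta)+\frac{r+4\epsilon}T .$$

The entries of $v$ are at least $m^{-2}$, so its real risk exceeds its simulated risk by at most $8\kappa\log m$. Similarly, $H(\tilde Y\mid\theta)$ is the simulated risk of $\pi$, and so

$$H(\tilde Y\mid\theta)\le\mathbb E[-\log\pi_Y]+4\kappa\log m\le R(p)+4\kappa\log m .$$

Let $g(\phi,z)$ be the rounding of $v(\theta(\phi),z)$. This is a circuit block of polynomial size, and the rounding costs at most $2K/m\le\kappa\log m$. By (4),

$$R\big(g(p,Z_i)\big)\le\Big(1-\frac1T\Big)R(p)+\frac{r+5\epsilon}T .$$

Lemma A.2 completes the proof. □

## F Proof of Theorem 5.1

We use the second moment method of [4].

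For predictors that read at most $T$ features, take any representation $\phi$ and set $\Theta=(\phi,Y)$. For unrestricted predictors, take $\phi$ from Lemma A.6 and set $\Theta=\phi$. In both cases, each $Z_i$ is independent of $Y$ given $\Theta$.

Let $M=\lfloor d/k\rfloor$. Under the null distribution $P_0$, draw $(\Theta,Y)$. Then draw the features $X_{i,b}$, for $i\in[k]$ and $b\in[M]$, independently from the law of $Z_i$ given $\Theta$. The other features are constant.

For $\alpha\in[M]^k$, define $P_\alpha$ in the same way, except that $(X_{i,\alpha_i})_{i\in[k]}$ is drawn jointly from the law of $Z$ given $(\Theta,Y)$. With $\Theta$ hidden, each $P_\alpha$ extends $\mu$.

**Bounding one query.** On the space that includes $\Theta$, the likelihood ratio $dP_\alpha/dP_0$ is obtained by evaluating

$$L(\Theta,Y,z)=\frac{\Pr(Z=z\mid\Theta,Y)}{\prod_i\Pr(Z_i=z_i\mid\Theta)}$$

at $z_i=X_{i,\alpha_i}$. The numerator vanishes whenever the denominator does. The norm $\|L\|$ in $L_2(P_0)$ is finite and does not depend on $\alpha$ or $d$.

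Given $(\Theta,Y)$, take the orthogonal Hoeffding decomposition $L=\sum_{J\subseteq[k]}L^J$. Here $L^J$ depends on $z$ only through $z_J$, and has mean zero in each of those coordinates. We have $L^\emptyset=1$. Since $Z_i$ is independent of $Y$ given $\Theta$, we also have $L^{\{i\}}=0$.

For fixed $J$, the $M^{|J|}$ choices of $\alpha_J$ give orthogonal copies of $L^J$. Indeed, for any two copies, some feature appears in only one of them, and integrating it out gives zero. Bessel's inequality and Cauchy–Schwarz then give, for every query $w$ and uniform $\alpha$,

$$\mathbb E_\alpha\big(\mathbb E_{P_\alpha}w-\mathbb E_{P_0}w\big)^2\le2^k\sum_{|J|\ge2}\frac{\|L^J\|^2}{M^{|J|}}\le\frac{2^k\|L\|^2}{M^2}.\tag{7}$$

**Bounding the risk.** Answer each query with its expectation under $P_0$ whenever this answer is valid, and with its true expectation otherwise. Fix the algorithm's random bits, and let $f$ be its output when all answers come from $P_0$. By (7) and Markov's inequality, it outputs $f$ on $P_\alpha$ for all but a fraction $2^k\|L\|^2q/(\tau M)^2=o(1)$ of the vectors $\alpha$.

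Suppose first that $f$ reads at most $T$ features. For all but a further fraction $T/M$, it reads none of the $X_{i,\alpha_i}$. By Lemma A.3, its risk is then at least $H(Y\mid\phi)-T\max_iI(Z_i;Y\mid\phi)$.

Suppose next that $f$ is unrestricted. Under $P_0$, the features are independent of $Y$ given $\phi$. By Lemma A.4,

$$\mathbb E_{P_0}\ell_\Lambda(f(X),Y)\ge H(Y\mid\phi)-\epsilon\ge\Psi_\infty-\epsilon .$$

Apply (7) to $\ell_\Lambda(f(X),Y)/\Lambda$. For fixed $\epsilon$, the risk of $f$ under $P_\alpha$ is at least $\Psi_\infty-2\epsilon$ for all but an $o(1)$ fraction of the vectors $\alpha$.

These estimates are uniform in the random bits, and risks are nonnegative. Average over $\alpha$ and the random bits, and let $d\to\infty$. Finally, take the supremum over $\phi$ in the first case, and let $\epsilon\to0$ in the second. □

## G Proof of Proposition 4.1

Take $\phi$ from Lemma A.6 and condition on its value. Each of $Z_1$ and $Z_2$ is then independent of $Y$. Suppose two labels have positive probability. Modulo $3$, we can write them as $y$ and $y+1$.

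Their common conditional law of $Z_1$ is supported on $\{y-1,y\}\cap\{y,y+1\}=\{y\}$. This forces $Z_2=0$ under label $y$ and $Z_2=1$ under label $y+1$, which contradicts independence. Hence $H(Y\mid\phi)=0$, and so $\Psi_\infty=0$.

Now consider logits $W_1(Z_1)+W_2(Z_2)$, with the contribution of the constant features absorbed into $W_1$. Let $Y'=Z_1+1-Z_2\bmod3$, and let $G$ be the logit of $Y$ minus the logit of $Y'$. The contribution of $W_1$ to $G$ averages to zero over $Z_2$, and the contribution of $W_2$ averages to zero over $Z_1$. Thus $\mathbb E\,G=0$. Since $Y'\ne Y$, the risk is at least $\mathbb E\log(1+e^{-G})$, which is at least $\log2$ by Jensen's inequality. □
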